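# Holomorphic Equilibrium Propagation Has a Weight-Independent Teaching Radius in Convex Barrier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Holomorphic equilibrium propagation (hEP) reads exact loss gradients from neural activity while a complex teaching signal $\beta$ runs around a circle. However, the circle must fit inside a region whose size is unknown and changes with the weights. Here we ask whether a single teaching amplitude can be valid for a whole class of nonlinear networks, whatever their weights, inputs, width and depth. We show that it can. With a convex quadratic coupling energy, squareplus neurons and a matching cross-entropy output layer, the nudged equilibrium is holomorphic and stable whenever $|\beta|<1$. The constant is sharp, and the largest domain of holomorphy shared by these networks is the interior of a parabola with a slit. Further, sampling $N$ points at amplitude $r$ recovers the neuronal error vector with relative error at most $2r^N/(1-r^N)$ in the energy norm. Finally, we determine the worst-case radius of contractive networks for every analytic activation, up to an absolute constant. Without a stability margin, it is zero for softplus and for every bounded activation.

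## 1 Introduction

Equilibrium propagation (EP) trains an energy-based network by comparing its free equilibrium with one that is nudged toward a target [2]. The comparison is local to each synapse, which makes EP attractive for physical hardware. It yields the true gradient only as the nudge $\beta$ tends to zero, although symmetric nudging reduces the error [3].

Laborieux and Zenke [1] removed this limit by making $\beta$ complex. If the nudged equilibrium is holomorphic in a disc, Cauchy's formula gives the exact gradient from any circle inside it. Their disc comes from the implicit function theorem, so it has no guaranteed size. In their simulations the usable region varied strongly with the activation and the weights, and hEP failed once the circle left it. They suspected the poles of the activation, and noted that moving the poles away flattens the neuron [1, App. D].

An amplitude that works at initialization may therefore fail on another input, later in training, or in a larger network. We ask which neurons, if any, rule this out. The paper makes four contributions:

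- We find the exact domain of holomorphy common to all convex networks of logarithmic barrier neurons.
- We prove that every amplitude below one gives stable equilibria and exact gradients in these networks.
- We bound the error of the $N$-point estimator independently of network size and conditioning.
- We characterize the activations that admit a weight-independent radius.

## 2 Background and previous work

**Holomorphic EP.** A network with parameters $\theta$, state $s$, energy $E$ and loss $\ell$ has total energy $F=E+\beta\ell$. Write $s^\beta$ for the stationary point that continues the free equilibrium $s^0$, and let $\mathcal L=\ell(s^0)$. If $F$ is holomorphic and $s^\beta$ is holomorphic near the disc $|\beta|\le r$, then [1, Theorem 1]

$$
\nabla_\theta\mathcal L=\frac1{2\pi r}\int_0^{2\pi}\partial_\theta F\big(\theta,s^{re^{\mathrm it}},re^{\mathrm it}\big)\,e^{-\mathrm it}\,dt. \tag{1}
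$$

With $N\ge2$ points $\beta_k=re^{2\pi\mathrm ik/N}$, the integral is estimated by

$$
\hat\nabla_\theta(N)=\frac1N\sum_{k=0}^{N-1}\frac{\partial_\theta F(\theta,s^{\beta_k},\beta_k)}{\beta_k}. \tag{2}
$$

**Barrier neurons.** Many activations are proximal maps of convex potentials [9]. Monotone equilibrium networks use this to guarantee a unique real equilibrium [8]. The potential $-\log s$ gives the squareplus activation [7],

$$
\operatorname{sp}(u)=\tfrac12\big(u+\sqrt{u^2+4}\big),
$$

which solves $s-1/s=u$. The same barrier defines the weighted central paths of interior-point methods [10], where the square roots of the barrier coefficients are standard coordinates [11].

## 3 Theoretical results

Our approach is to choose the output layer so that the cross-entropy nudge only changes the coefficients of the barriers. Throughout, products and quotients of vectors are entrywise, $\|\cdot\|$ is the Euclidean or operator norm, and $\xi^*$ is the conjugate transpose.

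**Barrier networks.** Take $n$ neurons, of which a set $O$ of at least two are outputs. A shared inhibitory current enforces $\sum_{k\in O}s_k=1$. Let $\mathcal A\subset\mathbb C^n$ be this affine space, $V$ its direction space, and $\Pi$ the orthogonal projector onto $V$. The target $y$ is a probability vector supported on $O$. The total energy is

$$
F=\tfrac12s^\top Qs-b^\top s-\sum_i\log s_i-\beta\sum_{k\in O}y_k\log s_k. \tag{3}
$$

Here $Q$ is real, symmetric and positive semidefinite, and the real vector $b$ includes the clamped input. We assume that at $\beta=0$ the energy has a minimizer $s^0$ among the positive points of $\mathcal A$. This is automatic if $Q\succ0$. We call such a system a *barrier network*. Its equilibria solve

$$
s\in\mathcal A,\qquad \Pi\,(Qs-b-\tau/s)=0,\qquad \tau=\mathbf 1+\beta y. \tag{4}
$$

Hopfield networks correspond to $Q=I-W$ with $W\preceq I$, and their hidden neurons obey $s_i=\operatorname{sp}((Ws+b)_i)$. Lifted networks [13] have coupling energy $\frac12\sum_l\|s_l-J_ls_{l-1}-o_l\|^2$. For them $Q\succ0$ holds with no restriction on the weights $J_l$.

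**Derivation of the teaching radius.** The Jacobian of Eq. (4) is $\Pi(Q+D)$, where $D=\operatorname{diag}(\tau/s^2)$ collects the curvatures of the neurons. One identity controls all their phases at once.

**Lemma 1** (Phase balance). *Let $s$ solve Eq. (4) for an arbitrary vector $\tau\in\mathbb C^n$, and put $\kappa=\tau\bar s/s$, so that $\kappa_i=|s_i|^2D_{ii}$. Then $|\kappa_i|=|\tau_i|$ and*

$$
\|\kappa-\mathbf 1\|^2+4\,(\operatorname{Im}s)^\top Q\,(\operatorname{Im}s)=\|\tau-\mathbf 1\|^2. \tag{5}
$$

*Proof.* Put $z=\tau/s$, so that $\tau=zs$ and $\kappa=z\bar s$. The moduli agree, and hence

$$
|\tau_i-1|^2-|\kappa_i-1|^2=2\operatorname{Re}(\kappa_i-\tau_i)=4\operatorname{Im}s_i\operatorname{Im}z_i. \tag{6}
$$

Since $\operatorname{Im}s\in V$, pairing it with the imaginary part of Eq. (4) gives $\sum_i\operatorname{Im}s_i\operatorname{Im}z_i=(\operatorname{Im}s)^\top Q\operatorname{Im}s$. Summing Eq. (6) proves the claim. ∎

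The weights enter Eq. (5) only through a nonnegative term, and $n$ does not appear. This leads to our main result.

**Theorem 1** (Common domain of holomorphy).

*(a) In every barrier network, $s^0$ extends to a solution of Eq. (4) that is holomorphic in $v=\sqrt\tau$ on*

$$
\mathcal C=\Big\{v\in\mathbb C^n:\ \operatorname{Re}v_i>0\text{ for all }i,\quad \|\operatorname{Im}v\|<\min_i|v_i|\Big\}
$$

*and satisfies $\operatorname{Re}(s_i/v_i)>0$. In particular, for a one-hot target, $s^\beta$ is holomorphic on*

$$
U_*=\big\{\beta:\ (\operatorname{Im}\beta)^2<4(2+\operatorname{Re}\beta)\big\}\setminus(-2,-1].
$$

*(b) For each boundary point of $U_*$, there is a two-neuron Hopfield barrier network with a one-hot target whose equilibrium has no holomorphic extension to that point.*

The proof is in Appendix A.2. The networks in (b) consist of an output layer alone. Thus adding hidden layers, of any size, does not worsen the worst case.

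**Stability of the nudged equilibria.** For hEP to work, the dynamics must also reach these equilibria. We treat the gradient flow and the discrete iteration $s\leftarrow\sigma_\beta(Ws+b)$. Here $\sigma_\beta(u)$ is the solution $s\in\mathcal A$ of $\Pi(s-\tau/s-u)=0$ with $|\arg(s_i/\sqrt{\tau_i})|<\pi/4$ for all $i$. For inputs with no such solution, we use any nonexpansive extension of this map. The extension affects only transients.

**Theorem 2** (Unit teaching radius). *For every barrier network and every target, $s^\beta$ is holomorphic on $|\beta|<1$, so Eq. (1) holds for all $0<r<1$. On this disc:*

*(a) $s^\beta$ is a locally exponentially stable equilibrium of $\dot s=-\Pi\,\partial_sF$ on $\mathcal A$.*

*(b) If $Q=I-W$ with $\|W\|<1$, the discrete iteration converges to $s^\beta$ from every initial state. Each step shrinks the error by a factor $\|W\|$ or better.*

Appendix A.3 gives the proof and shows that $\sigma_\beta$ is well defined. In a layered network the spectrum of $W$ is symmetric, so $\|W\|<1$ is equivalent to $Q\succ0$.

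**Estimation of the gradient from finitely many points.** The error series in [1] involves derivatives of unknown size. In barrier networks they obey universal bounds. Let $H=Q+\operatorname{diag}(s^0)^{-2}$ be the free Hessian, and write $\|\xi\|_H^2=\xi^*H\xi$.

**Theorem 3** (Uniform accuracy). *Let $Q\succ0$, $0<r<1$ and $N\ge2$, and put $\varepsilon_N=2r^N/(1-r^N)$.*

*(a) The neuronal error vector satisfies $\|\hat\nabla_b(N)-\nabla_b\mathcal L\|_H\le\varepsilon_N\|\nabla_b\mathcal L\|_H$.*

*(b) Each Hopfield synapse $W_{ij}=W_{ji}$, $i\ne j$, satisfies $|\hat\nabla_{W_{ij}}(N)-\nabla_{W_{ij}}\mathcal L|\le\varepsilon_N\,s^0_is^0_j$.*

*(c) As a function of $\theta=(Q,b)$, the estimate $\hat\nabla_\theta(N)$ is the exact gradient of a real function $\mathcal L_N$ with*

$$
\sup_\theta|\mathcal L_N(\theta)-\mathcal L(\theta)|\le\frac{\varepsilon_N}{N+1}.
$$

See Appendix A.4 for the proof. For example, $r=1/2$ and $N=8$ give a relative error below $0.8\%$ and an objective within $10^{-3}$ of the cross-entropy, in every such network. The surrogate in (c) follows the construction for real nudges in [14]. The uniform bound is what we add.

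**Which activations admit a uniform radius.** Let $\sigma$ be holomorphic on a connected open set $\Omega\supset\mathbb R$. Assume that it is not affine, and that on $\mathbb R$ it is real with $|\sigma'|\le1$. Keep the barrier output layer, but let the hidden neurons obey $s_i=\sigma(u_i)$ with $u=Ws+b$. We allow every real $b$ and every real symmetric $W$ with zero diagonal and $\|W\|<1$. The free equilibrium is then unique by contraction.

Let $R(\sigma)$ be the supremum of the radii $r$ such that, for all these networks and all targets, the free equilibrium extends to a holomorphic family of solutions on $|\beta|<r$. For $x\in\mathbb R$, let $d(x)$ be the radius of the largest open disc about $x$ in $\Omega$ on which $|\sigma'|\le1$, or zero if there is none. Define

$$
h(x)=1-|\sigma'(x)|,\qquad c(\sigma)=\inf_{x\in\mathbb R}d(x)\sqrt{h(x)}.
$$

**Theorem 4** (Classification of activations). *There is an absolute constant $C$ such that*

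$$
\tfrac15\min\{1,c(\sigma)\}\le R(\sigma)\le C\min\{1,c(\sigma)\}.
$$

The worst case over all networks can therefore be read from a single neuron. The proof is in Appendix A.5. It also shows that $c(\sigma)=0$ rules out a uniform radius for a squared-error output and for the softmax readout of [1].

## 4 Examples

All examples are analytical. We report no simulations.

**The radius one is attained by large oscillations.** Take two outputs with $W=0$, $b=0$ and $y=(1,0)$. With $p=s_1$, Eq. (4) reads

$$
1+\beta=\frac{p^2(3-2p)}{1-p}.
$$

As $\beta$ decreases from $0$ to $-1$, the probability $p$ falls from $1/2$ to $0$, with $p\sim\sqrt{(1+\beta)/3}$. Thus $\beta=-1$ is a branch point, and $R(\sigma)\le1$ for every $\sigma$. By Theorem 2, squareplus attains this bound.

**Barrier networks approximate every layered ReLU classifier.** We use the layer scaling of Xie and Seung [15]. Take a ReLU network with weights $J_l$ and offsets $o_l$, for $1\le l\le L$. Give the Hopfield network input weights $\alpha^{1-L}J_1$, further weights $\alpha J_l$, and bias currents $\alpha^{l-L}o_l$. For small $\alpha>0$ we have $\|W\|<1$.

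Since $|\operatorname{sp}-\operatorname{ReLU}|\le1$, the rescaled activities $\tilde s_l=\alpha^{L-l}s_l$ satisfy

$$
\tilde s_l=\operatorname{ReLU}\big(J_l\tilde s_{l-1}+o_l+\alpha^2J_{l+1}^\top\tilde s_{l+1}\big)+O(\alpha),\qquad l<L,
$$

where $\tilde s_0$ is the input. For bounded inputs, induction on $l$ gives $\max_l\|\tilde s_l\|=O(1+\alpha^2\max_l\|\tilde s_l\|)$. The rescaled activities are therefore bounded, and the hidden ones converge to the ReLU forward pass as $\alpha\to0$. The output layer preserves the order of its inputs, because $s-1/s$ is increasing.

**Saturating activations have no uniform radius.** Normalize $\sigma$ so that $\sup_{\mathbb R}|\sigma'|=1$, and suppose $c(\sigma)>0$. At a point with $h(x)\le1/6$, Harnack's inequality shows that $\sigma'$ keeps its sign, with $|\sigma'|\ge1/2$, on an interval of length $d(x)\ge c(\sigma)/\sqrt{h(x)}$. Letting $h(x)\to0$ shows that $\sigma$ is unbounded.

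Hence $R(\sigma)=0$ for every bounded activation so normalized, including both activations used in [1]. Softplus fails too, because $h(x)\le e^{-x}$ while $d(x)\le|x-\mathrm i\pi|$.

**Flattening a sigmoid buys a radius proportional to the margin.** The shifted sigmoid of [1] has $\sigma'(u)=\operatorname{sech}^2(2u-1)$. Put $\sigma_\mu(u)=\sigma((1-\mu)u)$ for $0<\mu<1$. Since $|\cosh(a+\mathrm it)|^2=\sinh^2a+\cos^2t$, both $d$ and $h$ are smallest at the steepest point. This gives

$$
c(\sigma_\mu)=\frac{\sqrt\mu\,\arcsin\sqrt\mu}{2(1-\mu)}.
$$

Thus $R(\sigma_\mu)=\Theta(\mu)$ as $\mu\to0$, which quantifies the trade-off raised in [1, App. D].

**Without convexity the radius can collapse.** Take two outputs with $W_{12}=-g$, $g<5$, $b=0$ and $y=(1,0)$. By Eq. (4), $\beta$ is a rational function of $p=s_1$ with a pole at $p=1$. So $p(\beta)$ is injective and omits $1$ on any disc where it is holomorphic. As $p(0)=1/2$ and $p'(0)=1/(5-g)$, Koebe's quarter theorem bounds the radius by $2(5-g)$.

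A local margin restores a bound that is independent of size. Let $Q$ be any real symmetric matrix, let $s^0$ be a positive free equilibrium, and put $S=\operatorname{diag}(s^0)$. Suppose $H\succeq\mu S^{-2}$ on $V$, with $\mu>0$. Writing $s=s^0+S\xi$, Eq. (4) becomes

$$
\xi=(\Pi'SHS)^{-1}\,\Pi'\,\frac{\xi^2+\beta y}{\mathbf 1+\xi}
$$

on $S^{-1}V$, where $\Pi'$ is the orthogonal projector onto that space. If $|\beta|<\mu^2/(4+4\mu)$, the right side maps the ball of radius $\mu/(2+2\mu)$ holomorphically into a smaller ball. By the Earle–Hamilton theorem [16], the iterates of such a map converge to a fixed point. By Vitali's theorem this point is holomorphic in $\beta$.

## 5 Discussion

We have shown that the teaching amplitude of hEP can be fixed once for an expressive class of networks. The resulting design rule is to pair squareplus neurons with a barrier output layer and a convex coupling energy.

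Work since [1] has relaxed weight symmetry [4] and developed oscillating probes for physical systems [5, 6]. Error bounds for real nudges are known in terms of smoothness and convexity constants of the energy [17]. To our knowledge, none of this work gives a weight-independent complex domain or identifies the neurons that have one. Sao [18] uses complex singularities of the softmax, and a half-plane argument related to ours, to bound the optimizer step. That radius concerns a different variable and depends on the current network.

The closest mathematical work concerns logarithmic barriers. The last argument of Section 4 is the usual self-concordance argument [12]. With $\mu=1$ it already gives the radius $1/8$, whereas Lemma 1 gives the exact domain, along with stability and error bounds on the full unit disc. For $Q=0$, Kayser, Kretschmer and Telen [19] study the complex coefficients at which critical points degenerate. Building on a theorem of Varchenko, they show that for generic real arrangements this set avoids the positive orthant. Our proof of Theorem 1(a) applies to any real affine constraints. It therefore gives an explicit complex cone on which weighted central paths of convex quadratic programs remain nondegenerate. The independence of the couplings resembles the Lee–Yang theorem [20].

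The guarantees have limits. The sharp results need convexity, which the trained networks of [1] need not satisfy. They also replace the softmax with a different normalization. A fixed radius does not prevent error signals from decaying with depth. Finally, the accuracy of barrier networks on large datasets remains to be measured.

## A Theoretical proofs

### A.1 Complex analysis background

We use four classical facts.

**Harnack's inequality.** Let $f\ge0$ be harmonic on a disc of radius $d$ about $x$. Then $f(x)/3\le f\le3f(x)$ within distance $d/2$ of $x$.

**Koebe's theorems** [21]. Let $f$ be holomorphic and injective on $|\beta|<r$. Its image contains the disc of radius $r|f'(0)|/4$ about $f(0)$. Moreover, $|f(\beta)-f(0)|\le|f'(0)\beta|/(1-|\beta|/r)^2$.

**Carathéodory's inequality.** Let $M(\beta)=I+\sum_{p\ge1}M_p\beta^p$ be holomorphic on the unit disc, with values in the operators on a finite-dimensional Hilbert space. If its Hermitian part $\operatorname{Re}M$ is positive semidefinite, then $\|M_p\|\le2$. Indeed, for $\rho<1$,

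$$
\rho^pM_p=\frac1\pi\int_0^{2\pi}e^{-\mathrm ipt}\operatorname{Re}M(\rho e^{\mathrm it})\,dt.
$$

The mean of $\operatorname{Re}M$ over the circle is $I$, so Cauchy–Schwarz bounds the norm of the right side by $2$.

**Continuation.** Consider a square holomorphic system of equations whose parameter ranges over a convex open set. Call the solutions in some open set of parameter–state pairs *admissible*. Assume that:

1. The Jacobian with respect to the state is invertible at each admissible solution.
2. Along any smooth compact parameter path, every continuous family of admissible solutions on $[0,t_0)$ has an admissible limit at $t_0$.

Then each admissible solution extends to a holomorphic family of admissible solutions on the whole parameter set. The implicit function theorem continues it along every path, and the monodromy theorem makes the result single-valued.

### A.2 Proof of Theorem 1

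*(a)* The set $\mathcal C$ is described by the inequalities $\operatorname{Re}v_i>\big(\sum_{j\ne i}(\operatorname{Im}v_j)^2\big)^{1/2}$. It is therefore open and convex, and it contains $\mathbf 1$. Call a solution admissible if each $\phi_i=\arg(s_i/v_i)$ lies in $(-\pi/2,\pi/2)$. The free equilibrium is admissible.

Since $|\kappa_i|=|\tau_i|$, Lemma 1 gives $\sum_i(|\kappa_i|-\operatorname{Re}\kappa_i)\le\sum_i(|\tau_i|-\operatorname{Re}\tau_i)$. With $\kappa_i=|v_i|^2e^{-2\mathrm i\phi_i}$ and $\tau_i=v_i^2$, this reads

$$
\sum_i|v_i|^2\sin^2\phi_i\le\|\operatorname{Im}v\|^2.
$$

On each compact subset of $\mathcal C$ there is thus a $\delta>0$ with

$$
\sum_i\sin^2\phi_i\le1-\delta. \tag{7}
$$

Let $\phi_+=\max(0,\max_i\phi_i)$ and $\phi_-=\max(0,-\min_i\phi_i)$. If both are nonzero, they come from different neurons. Hence in all cases

$$
\cos(\phi_++\phi_-)\cos(\phi_+-\phi_-)=1-\sin^2\phi_+-\sin^2\phi_-\ge\delta.
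$$

The second factor lies in $(0,1]$, so $\cos(\phi_++\phi_-)\ge\delta$.

The numbers $1$ and $D_{ii}$ have arguments in $[-2\phi_+,2\phi_-]$. After multiplication by $e^{\mathrm i(\phi_+-\phi_-)}$, each has real part at least $\delta$ times its modulus. As $\xi^*Q\xi\ge0$, we obtain

$$
|\xi^*(Q+D)\xi|\ge\delta\sum_i|\tau_i|\,|\xi_i/s_i|^2\qquad(\xi\in V). \tag{8}
$$

So the Jacobian is invertible on $V$.

Along a path of admissible solutions, $\Pi((Q+D)\dot s-\dot\tau/s)=0$. Pairing with $\dot s$ and using Eq. (8) gives

$$
\|\dot s/s\|\le\frac{\|\dot\tau\|}{\delta\min_i|\tau_i|}.
$$

Thus $\log s$ is Lipschitz, and $s$ has a limit with finite nonzero entries. The limit is admissible by Eq. (7). Continuation now gives the extension to $\mathcal C$.

For a one-hot target, one entry of $v$ is $\sqrt{1+\beta}$ and the others are $1$. The condition $v\in\mathcal C$ becomes $\operatorname{Re}\sqrt{1+\beta}>0$ and $|\operatorname{Im}\sqrt{1+\beta}|<1$, which is equivalent to $\beta\in U_*$.

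*(b)* Take two outputs with $W_{12}=-1$ and $y=(1,0)$, so that $Q$ is the all-ones matrix. Write $p=s_1$, $\tau_1=1+\beta$ and $g=b_2-b_1\ne0$. Eq. (4) is $\tau_1/p-1/(1-p)=g$, which implies

$$
(2gp-g-\tau_1-1)^2=(\tau_1+g+1)^2-4g\tau_1.
$$

The right side has simple zeros at $\tau_1=g-1\pm2\sqrt{-g}$. The square of a holomorphic function has no simple zero, so $p$ cannot extend to these points.

For $g>0$ the zeros are $\beta=g-2\pm2\mathrm i\sqrt g$. They cover the parabola except its vertex. For $g=-a^2$ with $1\le a\le2$, the zero $\beta=-1-(a-1)^2$ covers $[-2,-1]$. ∎

### A.3 Proof of Theorem 2

Let $|\beta|<1$, so that $\|\tau-\mathbf 1\|<1$, and let $v$ be the principal square root of $\tau$. Put $e_i=|\tau_i-1|$. From $e_j^2=(|\tau_j|-1)^2+4(\operatorname{Im}v_j)^2$ we get

$$
\sum_{j\ne i}(\operatorname{Im}v_j)^2<\frac{1-e_i^2}{4}\le1-e_i\le\operatorname{Re}\tau_i\le(\operatorname{Re}v_i)^2.
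$$

So $v\in\mathcal C$, and Theorem 1 gives holomorphy. By Lemma 1, $\|\kappa-\mathbf 1\|<1$. Hence $\operatorname{Re}D_{ii}>0$ and $|\phi_i|<\pi/4$.

*(a)* We have $\operatorname{Re}\xi^*(Q+D)\xi>0$ for all nonzero $\xi\in V$. Every eigenvalue of the linearized flow therefore has negative real part.

*(b)* Let $s,s'\in\mathcal A$ lie in the sectors $|\arg(s_i/v_i)|<\pi/4$, and let $u,u'$ be inputs that produce them. Then $\operatorname{Re}(\tau_i/(s_is_i'))>0$, so

$$
\operatorname{Re}\,(s-s')^*(u-u')=\sum_i\Big(1+\operatorname{Re}\frac{\tau_i}{s_is_i'}\Big)|s_i-s_i'|^2\ge\|s-s'\|^2.
$$

Thus $u\mapsto s$ is well defined and nonexpansive. By Kirszbraun's theorem [22], a nonexpansive map on a subset of a Euclidean space extends nonexpansively to the whole space. The same calculation applies separately to each hidden neuron and to the output layer, so the extension can be chosen to act on them separately.

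The map $s\mapsto\sigma_\beta(Ws+b)$ is then $\|W\|$-Lipschitz. It fixes $s^\beta$, because $s^\beta$ lies in the sectors. ∎

### A.4 Proof of Theorem 3

For $f(\beta)=\sum_pf_p\beta^p$, summing over roots of unity as in [1] gives

$$
\frac1N\sum_k\frac{f(\beta_k)}{\beta_k}=f_1+\sum_{m\ge1}f_{mN+1}\,r^{mN}. \tag{9}
$$

We first bound the phases on the unit disc. Every $z\ne0$ satisfies $|\sin\arg z|\le|z-1|$. Since $\|\tau-\mathbf 1\|<1$, it follows that $|\arg\tau_i|+|\arg\tau_j|<\pi/2$ for $i\ne j$. The same holds for $\kappa$ by Lemma 1. Now $\arg s_i=\frac12(\arg\tau_i-\arg\kappa_i)$ and $\arg(\tau_i/s_i)=\frac12(\arg\tau_i+\arg\kappa_i)$. Therefore

$$
\operatorname{Re}s_i>0,\qquad\operatorname{Re}(\tau_i/s_i)>0,\qquad\operatorname{Re}(s_is_j)>0\quad(i\ne j). \tag{10}
$$

*(a)* Write $s^\beta=\sum_pa_p\beta^p$. Then $\nabla_b\mathcal L=-a_1$, and differentiating Eq. (4) gives $\Pi Ha_1=\Pi(y/s^0)$. Subtracting the free equation from the nudged one gives

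$$
\Pi\Big(Q+\operatorname{diag}\frac{\tau}{s^\beta s^0}\Big)(s^\beta-s^0)=\beta\,\Pi Ha_1.
$$

On $V$ with the inner product of $H$, let $T(\beta)$ be the operator that represents the sesquilinear form of the matrix in parentheses. It is holomorphic and $T(0)=I$. By Eq. (10) its Hermitian part is positive definite.

The inverse $M=T^{-1}$ has the same three properties, and $s^\beta-s^0=\beta M(\beta)a_1$. Carathéodory's inequality yields $\|a_{p+1}\|_H\le2\|a_1\|_H$. Eq. (9) then gives the claim.

*(b)* We have $\partial F/\partial W_{ij}=-s_is_j$. By Eq. (10) and the scalar Carathéodory inequality, the Taylor coefficients of $s_i^\beta s_j^\beta$ have modulus at most $2s_i^0s_j^0$. Apply Eq. (9).

*(c)* Two solutions $s,s'$ of Eq. (4) in the sectors of Appendix A.3 satisfy

$$
(s-s')^*\Big(Q+\operatorname{diag}\frac{\tau}{ss'}\Big)(s-s')=0.
$$

Taking real parts shows $s=s'$. By this uniqueness and the implicit function theorem, $s^\beta$ is smooth in $\theta$.

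Put $G(\theta,\beta)=F(\theta,s^\beta,\beta)$, with principal logarithms. Stationarity gives $\partial_\theta G=\partial_\theta F$ and $\partial_\beta G=\ell(s^\beta)$. Hence $\hat\nabla_\theta(N)$ is the gradient of $\mathcal L_N=\frac1N\sum_kG(\theta,\beta_k)/\beta_k$.

Write $\ell(s^\beta)=\sum_p\ell_p\beta^p$. The coefficients are real, and $|\operatorname{Im}\ell|<\pi/2$ by Eq. (10). For $p\ge1$ and $\rho<1$,

$$
|\ell_p|\rho^p=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}\ell\big(s^{\rho e^{\mathrm it}}\big)\sin(pt)\,dt\Big|\le2.
$$

By Eq. (9), $\mathcal L_N-\mathcal L=\sum_{m\ge1}\ell_{mN}r^{mN}/(mN+1)$, and the bound follows. ∎

### A.5 Proof of Theorem 4

Write $c=c(\sigma)$. The function $d$ is finite by Liouville's theorem, and it is 1-Lipschitz.

**Lower bound.** Suppose $c>0$ and $|\beta|<\frac15\min(1,c)$. Call a solution admissible if its outputs are nonzero and $|\operatorname{Im}u_i|<d(\operatorname{Re}u_i)/2$ for every hidden neuron.

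Put $P(u)=(\operatorname{Im}u)^2-(\operatorname{Im}\sigma(u))^2$. We have $\operatorname{Im}\sigma(x+\mathrm it)=\int_0^t\operatorname{Re}\sigma'(x+\mathrm it')\,dt'$. For $|t|\le d(x)/2$, Harnack's inequality applied to $1\pm\operatorname{Re}\sigma'$ gives

$$
P(x+\mathrm it)\ge\frac{t^2(1-\sigma'(x)^2)}9\ge\frac{c^2t^2}{9\,d(x)^2}. \tag{11}
$$

For the output layer, Eq. (6) gives

$$
\operatorname{Im}s_O\cdot\operatorname{Im}u_O=\|\operatorname{Im}s_O\|^2+\tfrac14\big(\|\kappa_O-\mathbf 1\|^2-\|\beta y\|^2\big).
$$

The left side is at most $\frac12\|\operatorname{Im}s_O\|^2+\frac12\|\operatorname{Im}u_O\|^2$. Combining this with $\|\operatorname{Im}u\|\le\|\operatorname{Im}s\|$ gives

$$
2\sum_{i\notin O}P(u_i)+\|\kappa_O-\mathbf 1\|^2\le|\beta|^2.
$$

By Eq. (11) all terms on the left are nonnegative. Every admissible solution therefore satisfies

$$
|\operatorname{Im}u_i|\le0.43\,d(\operatorname{Re}u_i)\quad(i\notin O),\qquad\operatorname{Re}\kappa_k\ge1-|\beta|\quad(k\in O). \tag{12}
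$$

Now let $(\dot s,\dot\beta)$ solve the linearized equations, with $\dot u=W\dot s$. Hidden neurons have $|\dot s_i|\le|\dot u_i|$. Pairing the linearized output equation with $\dot s_O$ gives

$$
\tfrac12\|\dot s_O\|^2+(1-|\beta|)\|\dot s_O/s_O\|^2\le\tfrac12\|\dot u_O\|^2+|\dot\beta|\,\|\dot s_O/s_O\|.
$$

Adding the hidden neurons, we find

$$
\tfrac12(1-\|W\|^2)\|\dot s\|^2+(1-|\beta|)\|\dot s_O/s_O\|^2\le|\dot\beta|\,\|\dot s_O/s_O\|.
$$

With $\dot\beta=0$, this shows that the Jacobian is invertible. Along a path, it shows that $s$ and $\log s_O$ are Lipschitz. The limit is admissible by Eq. (12) and the continuity and positivity of $d$. Continuation proves the lower bound.

**Upper bound.** Section 4 showed that $R(\sigma)\le1$. It remains to prove $r\le Cc$ whenever $0<r<R(\sigma)$.

*Step 1: the readout.* Take two outputs and $y=(1,0)$. Put $e=(1,-1)/\sqrt2$, $s_O=(\frac12,\frac12)+te$ and $q=e\cdot u_O$. The output equation is

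$$
t+\frac{4t}{1-2t^2}-q-\frac{\sqrt2\,\beta}{1+\sqrt2\,t}=0.
$$

After division by $5$, it has the form

$$
A(t,q)+\beta B(t,q)=0,\qquad A=t-\gamma q+O(|t|^2+|q|^2), \tag{13}
$$

with $A,B$ holomorphic, $0\le\gamma\le1$ and $m:=|B(0,0)|>0$. Only this form is used below. It also covers a squared-error output ($A=t-q$, $B=t-1$) and the softmax readout of [1] ($A=t$, $B=-\sqrt2/(1+\exp(\sqrt2q))$).

Fix $\delta>0$, depending only on the readout, such that $|t|,|q|\le\delta$ implies

$$
|B|\le2m,\qquad|A-t+\gamma q|\le(|t|+|q|)/8.
$$

*Step 2: a test network.* Fix $x\in\mathbb R$. Let $\eta=h(x)$ if $h(x)>0$, and let $\eta\in(0,1]$ be arbitrary otherwise. Choose $\lambda$ with $|\lambda|=1-\eta/2$ and $\lambda\sigma'(x)\ge0$, and put $\epsilon=\sqrt{\eta/8}$.

Join two hidden neurons with weight $\lambda$, and join each to the outputs with weights $\epsilon e$. The nonzero eigenvalues of $W$ are $-\lambda$ and the roots of $z^2-\lambda z-2\epsilon^2$. They lie in $(-1,1)$ because $2\epsilon^2<1-|\lambda|$.

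Choose $b$ so that the free equilibrium has $u_1=u_2=x$ and $t=q=0$. The relation $u_1-u_2=\lambda(\sigma(u_2)-\sigma(u_1))$ forces $u_1=u_2=:u$ near $\beta=0$, and hence on $|\beta|<r$. The equations become

$$
u-x-\lambda(\sigma(u)-\sigma(x))=\epsilon t,\qquad q=2\epsilon(\sigma(u)-\sigma(x)). \tag{14}
$$

Differentiation gives $|u'(0)|=\epsilon m/K$, where $K=1-(\lambda+2\gamma\epsilon^2)\sigma'(x)$. Since $\eta/2\le1-\lambda\sigma'(x)\le3\eta/2$, we have $\eta/4\le K\le2\eta$. So

$$
m/16\le\epsilon|u'(0)|\le m/2. \tag{15}
$$

*Step 3: $u(\beta)$ is injective.* By Eq. (14), $u$ determines $t$ and $q$. If $u(\beta_1)=u(\beta_2)$ with $\beta_1\ne\beta_2$, then Eq. (13) forces $B(t(\beta_1),q(\beta_1))=0$. Since $u$ is an open map, such a coincidence persists when $\beta_1$ is moved slightly. Then $B$ would vanish identically along the family, contradicting $m>0$.

*Step 4: the readout stays small.* For $|\beta|\le r/2$, Koebe's growth theorem and Eq. (15) give $\epsilon|u-x|\le2m|\beta|$. Eq. (14) gives $q=2\epsilon(u-x-\epsilon t)/\lambda$, so

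$$
|q|\le8m|\beta|+|t|/2.
$$

As long as $|t|,|q|\le\delta$, Eq. (13) gives

$$
|t|\le|q|+(|t|+|q|)/8+2m|\beta|.
$$

Together these imply $|t|,|q|\le36m|\beta|$. By continuity along rays, this bound holds for all $|\beta|<r_1:=\min\{r/2,\delta/(36m)\}$.

*Step 5: conclusion.* By the quarter theorem and Eq. (15), the image of $|\beta|<r_1$ under $u$ contains the disc about $x$ of radius $\rho=mr_1/(64\epsilon)$. That disc therefore lies in $\Omega$. On it, the left side of the first equation in (14) has modulus at most $36\epsilon mr_1=288\eta\rho$. Cauchy's estimate and $|\lambda|\ge1/2$ give

$$
|\sigma''(u)|\le4608\,\eta/\rho\qquad\text{for }|u-x|<\rho/2.
$$

If $h(x)=0$, letting $\eta\to0$ sends $\rho\to\infty$ and shows that $\sigma$ is affine, which is excluded. Thus $\eta=h(x)>0$, and $|\sigma'|\le1$ on $|u-x|<\rho/4608$. Consequently

$$
d(x)\sqrt{h(x)}\ge\frac{\sqrt8\,m\,r_1}{64\cdot4608}.
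$$

Since $r\le1$, the right side is at least a fixed positive multiple of $r$. Taking the infimum over $x$ completes the proof. ∎
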